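\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib,hyperref}
\allowdisplaybreaks
\title{\bfseries An Infinite Hierarchy of Regret Rates for\\ Combinatorial Bandits with Relative Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\sm}{\setminus}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{{\it Path-Ratio}}
\newcommand{\sketch}{\noindent\textbf{Proof sketch.} }

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial bandits in which the learner plays sets from an arbitrary family, earns the total weight of the items played, and observes only a top-$m$ ranking of them drawn from the multinomial logit model. We determine the minimax regret of every family, up to logarithmic factors. Finite partial monitoring allows four rates, but here there are infinitely many. With winner feedback the possible rates are exactly $0$, $T$, $T^{2/3}$ and $T^{(2r-1)/(3r-1)}$ for $r=1,2,\ldots$, that is, $T^{1/2},T^{3/5},T^{5/8},\ldots$ With full rankings they collapse to $0$, $T^{1/2}$, $T^{3/5}$, $T^{2/3}$ and $T$. The second position of a ranking never changes the exponent, whereas on an explicit family every further position lowers it. A single algorithm is minimax optimal on all families, up to a factor polynomial in the number of items and in $\ln T$. For fixed $m$, and for full rankings, it runs in polynomial time given a linear optimisation oracle.
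\end{abstract}

\section{Introduction}

A combinatorial bandit chooses sets of items from a known family, such as the spanning trees of a network or the slates that fit a budget. If every chosen item reveals a noisy reward, then the worst-case regret is $\tilde O(\sqrt T)$ on every family \citep{chen13,kveton15}. People, however, often report only which of the displayed items they prefer. Dueling bandits \citep{yue12} model such feedback for pairs. \citet{SG19} extended the model to subsets, with a top-$m$ ranking drawn from the multinomial logit (MNL) model. They considered families defined by a size constraint alone, where the length $m$ of the ranking changes the regret by a multiplicative factor.

Other constraints raise a new difficulty. Two items can be compared directly only by playing a feasible set that contains both, and all such sets may be poor. The alternative is to compare them through other items, which may be so unpopular that they are rarely ranked. We ask what regret is achievable on a general family, and how much a longer ranking is then worth. Our contributions are as follows.

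\textbf{(1).} We identify the obstruction to learning: a cut of the items across which all cheap sets give little information. Such cuts yield a regret lower bound near every instance. We give one algorithm that matches it on every family, up to a factor $n^{O(1)}\ln^2(nT)$, where $n$ is the number of items (Sec.~\ref{sec:regret}).

\textbf{(2).} We classify all families by three combinatorial conditions (Table~\ref{tab}). One class lies strictly between $\sqrt T$ and $T^{2/3}$, and it contains infinitely many rates. Its members can be small: choosing among the seven lines of the Fano plane has minimax regret $\tilde\Theta(T^{3/5})$ (Sec.~\ref{sec:class}).

\textbf{(3).} We show that longer rankings can be worth a power of $T$. For each $k\ge3$ there is a family of sets of size at most $k$ whose minimax regret is
\[
\tilde\Theta\Big(T^{\frac{2(k-m)+1}{3(k-m)+2}}\Big)\qquad\text{for every }2\le m\le k-1 .
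\]
No family of such sets with an exponent below $2/3$ has a larger exponent (Sec.~\ref{sec:ladder}).

Related work is discussed in Appendix~\ref{app:rel}, and complete proofs are in Appendices~\ref{app:mnl}--\ref{app:class}.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Family (Defn.~\ref{def:ties}) & $m=1,2$ & Full ranking & Example\\
\midrule
No pinched tie & $T^{1/2}$ & $T^{1/2}$ & simple matroids\\
Pinched tie, no split tie & $T^{\frac{2r-1}{3r-1}}$, $r\in\{2,\ldots,k-1\}$ & $T^{3/5}$ & Fano plane, ladders\\
Split tie & $T^{2/3}$ & $T^{2/3}$ & some knapsacks\\
Not pair-covering & $T$ & $T$ & bipartite matchings\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to logarithmic factors. The first three rows concern pair-covering families with $[n]\notin\cA$.}
\label{tab}
\end{table}

\section{Preliminaries and Problem Statement}

{\bf Notation.} The items are $[n]=\{1,\ldots,n\}$, and $\theta(S)=\sum_{i\in S}\theta_i$. We write $S+i$ and $S-i$ for adding and removing an item. The learner knows a family $\cA$ of nonempty subsets of $[n]$ whose union is $[n]$. Its largest member has size $k\ge2$. A set is \emph{independent} if it is contained in a member of $\cA$. Asymptotic notation hides constants that may depend on $\cA$, and a tilde also hides powers of $\ln T$.

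\subsection{Feedback models}

The items have unknown weights $\theta\in(0,1]^n$. Fix $1\le m\le k-1$. In round $t$ the learner plays $S_t\in\cA$ and observes an ordered list of $\min(m,|S_t|)$ items. These are drawn from $S_t$ without replacement, each with probability proportional to its weight. The case $m=1$ is \emph{winner feedback}, and $m=k-1$ is \emph{full ranking feedback}. Nothing else is observed.

\subsection{Decisions (Subsets) and Regret}

Let $V=\max_{S\in\cA}\theta(S)$. The gap of an independent set $X$ is $\Delta_X=V-\theta(X)$, and $X$ is \emph{$\eps$-optimal} if $\Delta_X\le\eps$. The regret and the minimax regret are
\[
R_T(\theta)=\E\sum_{t=1}^T\Delta_{S_t},\qquad R_T^*=\inf_{\text{algorithms}}\ \sup_{\theta\in(0,1]^n}R_T(\theta).
\]
When $\cA$ consists of all $k$-subsets, $R_T$ is $k$ times the Top-$k$-regret of \citet{SG19}. Feedback is invariant under scaling, so it suffices to consider \emph{normalised} weights, with $\max_i\theta_i=1$. Then $V\ge1$. If $[n]\in\cA$ then $R_T^*=0$, and we exclude this case from now on.

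\begin{defn}\label{def:ties}
The family is \emph{pair-covering} if every pair of items is independent. It is \emph{connected} if the independent pairs form a connected graph on $[n]$.
\begin{itemize}
\item A \emph{tie} is a pair of distinct members $S,S'$ that are the only optimal members for some strictly positive weight vector $\psi$.
\item The tie is \emph{pinched} if $S$ and $S'$ are also both optimal for some nonzero $\varphi\ge0$ that vanishes on $S\cap S'$.
\item A \emph{split tie} is a pair of disjoint nonempty sets $I,J$ such that, for some $\psi\ge0$ with support $I\cup J$, the intersections of the optimal members with $I\cup J$ are exactly $I$ and $J$.
\end{itemize}
\end{defn}

In a pinched tie, two competing sets overlap only in items that can be made almost invisible. In a split tie, their relevant parts do not overlap at all.

\section{Minimising Regret on an Arbitrary Family}\label{sec:regret}

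\subsection{Fundamental lower bound}

Let $\theta^{(m)}_Q$ be the $m$-th largest weight in $Q$, or $0$ if $|Q|<m$. For distinct $i,j\in Q$ and $U\subseteq[n]$, define
\[
\kappa_Q(i,j)=\frac{\min\{\theta_i,\theta_j\}}{\max\{\theta_i,\theta_j,\theta_Q^{(m)}\}},\qquad
K_Q(U)=\max_{i\in Q\cap U,\ j\in Q\sm U}\kappa_Q(i,j),
\]
where an empty maximum is $0$. Up to factors polynomial in $k$, the number $K_Q(U)$ measures what one play of $Q$ reveals about the scale of $U$ relative to the other items.

\begin{defn}[Bottleneck]
Let $\eps,\lambda>0$. A normalised positive $\theta$ and a set $U$ form an \emph{$(\eps,\lambda)$-bottleneck} if:
\begin{itemize}
\item[(B1)] there are $\eps$-optimal $S,S'\in\cA$ such that a heaviest item $a$ of $S$ lies in $U$ and a heaviest item $b$ of $S'$ lies outside $U$;
\item[(B2)] $K_Q(U)\le\lambda(\Delta_Q+\eps)$ for every $Q\in\cA$.
\end{itemize}
Let $H_T(\theta)$ be the supremum of $\min\{\eps T,\,1/(\lambda\eps^2)\}$ over all $(\eps,\lambda)$-bottlenecks $(\theta,U)$ with $\eps\le\frac18$ and $\lambda\eps\le\frac1{16k}$. It is $0$ if there are none.
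\end{defn}

\begin{thm}[Regret lower bound]\label{thm:lb}
For every algorithm and every normalised $\theta$, some $\theta'$ with $\theta/2\le\theta'\le\theta$ satisfies
\[
R_T(\theta')\ge \frac{H_T(\theta)}{2\cdot10^4\,k^3}-1 .
\]
Moreover $R_T^*\ge\sqrt T/14$, and $R_T^*\ge T/4$ if $\cA$ is not pair-covering.
\end{thm}

\sketch Shrink the weights on one side of the cut by a factor $1-4\eps$. By (B1), the best set depends on which side was shrunk. By (B2), a unit of regret buys only about $\lambda\eps^2$ units of information about that side. The learner therefore pays $1/(\lambda\eps^2)$ to find out, or $\eps T$ for not knowing. See Appendix~\ref{app:lb}. \hfill$\square$

\subsection{A near-optimal algorithm}

The algorithm \alg{} (Alg.~\ref{alg}) has three ingredients. Let $L=\ln(2n^2T^2)$.

\textbf{(1). Rank-breaking.} Two played items are \emph{compared} if at least one of them is listed, and the one listed first wins. Let $w_{ij}$ count the past wins of $i$ over $j$, and let $n_{ij}=w_{ij}+w_{ji}$. Put
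\[
u_{ij}=\bigg(\frac{\sqrt{w_{ij}}+\sqrt L}{(\sqrt{w_{ji}}-\sqrt L)_+}\bigg)^2\in(0,\infty],\qquad u_{ii}=1,\qquad \xi_{ij}=\frac L{L+n_{ij}} .
\]
Here $u_{ij}$ is an upper confidence bound on $\theta_i/\theta_j$, and $\xi_{ij}$ measures the remaining uncertainty.

\textbf{(2). Pessimistic gaps from paths.} Let $u^*_{ij}$ be the least product of the $u$'s along a path from $i$ to $j$, with $u^*_{ii}=1$. Put
\[
D(Q)=\min\bigg\{k,\ \min_{a\in[n]}\Big[\max_{S\in\cA}\sum_{i\in S}u^*_{ia}-\sum_{i\in Q}\frac1{u^*_{ai}}\Big]\bigg\}.
\]

\textbf{(3). Optimistic information.} Let $\bar s_Q(i)$ be the minimum of $1$ and the $m$-th smallest of $(u_{il})_{l\in Q}$, and let $\bar s_Q(i)=1$ if $|Q|<m$. Put $G(Q)=\max \bar s_Q(i)\,\xi_{ij}$, where the maximum is over distinct $i,j\in Q$.

\begin{algorithm}[h]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries init:} $w_{ij}\leftarrow0$ for all $i\ne j$
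\FOR{$t=1,\ldots,T$}
\STATE Compute $u$ and $\xi$. If some cycle has $u$-product below $1$, choose $S_t$ arbitrarily.
\STATE Otherwise compute $u^*$ and choose $S_t\in\arg\min_{Q\in\cA}\ D(Q)/(G(Q)+1/T)$.
\STATE Play $S_t$ and update $w$ by rank-breaking.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Regret upper bound]\label{thm:ub}
There is an absolute constant $C$ such that, for pair-covering $\cA$ and normalised $\theta$, \alg{} satisfies
\[
R_T(\theta)\le Ck^5n^4\ln^2(nT)\,\big(H_T(\theta)+\sqrt T\big).
\]
If $\cA$ is only connected, the same holds with $1/\min_i\theta_i$ added in the last factor.
\end{thm}

\sketch The values $G(S_t)$ sum to $O(\ln^2T)$, so it suffices to bound the minimum in Line 4. If this minimum is large, then every pair has been compared many times relative to its cost. Consider the item whose weight is known worst relative to its gap. Either a path of well-estimated ratios reaches it, which contradicts its choice, or a cut blocks all such paths. That cut is a bottleneck. See Appendix~\ref{app:ub}. \hfill$\square$

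\begin{rem}
By Thms.~\ref{thm:lb} and~\ref{thm:ub}, the worst-case regret of \alg{} is at most $C'k^8n^4\ln^2(nT)R_T^*$ for every family, every $m$ and every $T$, with $C'$ absolute. The algorithm does not need to know the rate.
\end{rem}

\begin{rem}[Computation]
The matrix $u^*$ is a shortest-path computation. For Line 4, check the singletons directly, and enumerate the pivot $a$, the pair $(i,j)$, the value $\tau$ of $\bar s_Q(i)$, and the at most $m-1$ items $l\in Q$ with $u_{il}<\tau$. What remains is to maximise a linear function over $\cA$ with some items forced in or out. Hence $n^{m+O(1)}$ calls to a linear optimisation oracle suffice. For full rankings, $G(Q)=\max_{i\ne j}\xi_{ij}$ whenever the confidence bounds hold, and $n^{O(1)}$ calls suffice.
\end{rem}

\section{Classifying the Minimax Rates}\label{sec:class}

\subsection{The classification theorem}

Let $\eps_m(\lambda)$ be the infimum of the $\eps$ for which an $(\eps,\lambda)$-bottleneck exists. This function is nonincreasing in $\lambda$ and nondecreasing in $m$. Taking equal weights shows that $\eps_m(\lambda)\le1/\lambda$.

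We use two standard facts \citep[see][]{vdDM96}. A function defined by quantified polynomial inequalities is semialgebraic. A semialgebraic function of $\lambda$ is either eventually zero or asymptotic to $c\lambda^q$ as $\lambda\to\infty$, with $c\neq0$ and $q$ rational. Thus the following is well defined.

\begin{defn}[Depth]
The \emph{depth} $\rho_m$ of $\cA$ is the rational number $\rho_m\ge1$ with $\eps_m(\lambda)=\Theta(\lambda^{-\rho_m})$. It is $\infty$ if $\eps_m$ is eventually zero.
\end{defn}

\begin{thm}[Classification]\label{thm:class}
Let $\cA$ be pair-covering. Then
\[
R_T^*=\tilde\Theta(T^{\alpha}),\qquad \alpha=\frac{2\rho_m-1}{3\rho_m-1},
\]
with $\alpha=2/3$ if $\rho_m=\infty$. Exactly one of the following holds.
\begin{enumerate}
\item There is no pinched tie, and $\rho_m=1$ for all $m$.
\item There is a split tie, and $\rho_m=\infty$ for all $m$.
\item There is a pinched tie but no split tie. Then $2\le\rho_m\le k-m+1$, the depth is nonincreasing in $m$, and $\rho_1=\rho_2$ is an integer.
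\end{enumerate}
\end{thm}

\sketch The formula comes from balancing $\eps T$ and $1/(\lambda\eps^2)$ at $\eps=\lambda^{-\rho_m}$. For $m\le2$ the bottleneck conditions reduce to linear programs whose coefficients are affine in $\lambda$, which makes the depth an integer. The bound $k-m+1$ comes from a peeling argument. Without a split tie, the sets $S$ and $S'$ can exchange items cheaply, so by (B2) each contains a very light item. Removing these items costs a factor $\lambda$ in accuracy, and we repeat. Once only $m+1$ items remain, the feedback ranks all of them and two more factors suffice. See Appendices~\ref{app:rate}--\ref{app:peel}. \hfill$\square$

\begin{rem}[Examples]\label{rem:ex}
The bases of any simple matroid have regret $\tilde\Theta(\sqrt T)$. This includes all $k$-subsets and the spanning trees of a simple graph. A knapsack of capacity $10$, with two items of size $5$ and five of size $2$, has regret $\tilde\Theta(T^{2/3})$. The lines of the Fano plane have regret $\tilde\Theta(T^{3/5})$. These claims are verified in Appendix~\ref{app:ex}.

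To see where $3/5$ comes from, take two lines that meet at $z$. Give $z$ a small weight $\tau$, their other four points weights near $1$, and the remaining points negligible weight. Suppose the two lines differ in value by $\eps$. Comparing them through $z$ takes $1/(\tau\eps^2)$ rounds at cost $\eps$ each. Comparing them through a third line takes $1/\eps^2$ rounds at cost $\tau$ each. For $\tau=\sqrt\eps$ both methods cost $\eps^{-3/2}$, which equals $\eps T$ at $\eps=T^{-2/5}$.
\end{rem}

\subsection{Every level occurs: the value of longer rankings}\label{sec:ladder}

For $k\ge3$, the \emph{ladder} $\cL_k$ has items $x_1,\ldots,x_{k-1}$, $y_1,\ldots,y_{k-1}$ and $z$. With $X_j=\{x_1,\ldots,x_j\}$ and $Y_j=\{y_1,\ldots,y_j\}$, its members are
\[
X_{k-1}+z,\quad Y_{k-1}+z,\qquad X_{j-1}+y_j,\quad Y_{j-1}+x_j\quad(2\le j<k),\qquad \{x_j,y_j\}\quad(1\le j<k).
\]
A set may thus cross from one side to the other, but it then forfeits all later items.

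\begin{thm}[Hierarchy]\label{thm:ladder}
The ladder $\cL_k$ is pair-covering and has $\rho_m=k-m+1$ for all $2\le m\le k-1$. For $k\geq4$ there is also a pair-covering family whose members all have size $3k$, with $\rho_m=k-m+1$ for all $2\le m\le k-2$.
\end{thm}

\sketch Give the first $m$ items of each side weight $1$, and let later weights decrease by a factor $\lambda$ at each step. Crossing one step later is then $\lambda$ times cheaper and $\lambda$ times less informative. The matching upper bound follows from Thm.~\ref{thm:class}. See Appendix~\ref{app:ladder}. \hfill$\square$

\begin{cor}
Apart from the families with zero regret, the minimax exponents that occur for $m=1$, and for $m=2$, are exactly
\[
\tfrac12,\ \tfrac35,\ \tfrac58,\ \tfrac7{11},\ \ldots,\ \tfrac{2r-1}{3r-1},\ \ldots,\qquad\tfrac23,\qquad 1 .
\]
For full rankings they are exactly $\frac12$, $\frac35$, $\frac23$ and $1$.
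\end{cor}

This is immediate from Thms.~\ref{thm:lb}, \ref{thm:class} and~\ref{thm:ladder} and Rem.~\ref{rem:ex}. The intermediate rates arise because the minimax regret is uniform over all positive weights. With a fixed floor on the weights they disappear, as we show in Appendix~\ref{app:ex}.

\begin{cor}[Bounded weight ratios]\label{cor:floor}
Let $\cA$ be connected, and restrict the weights to $[\omega,1]^n$ for a fixed $\omega>0$. If no tie consists of two disjoint sets, then \alg{} has regret $\tilde O(\sqrt T)$. Otherwise, for all small enough $\omega$, the minimax regret is $\tilde\Theta(T^{2/3})$, and \alg{} attains it.
\end{cor}

\section{Conclusion and Future Work}

With relative feedback, both the action family and the length of the ranking affect the exponent of the regret. For $3\le m\le k-2$ we have shown that the depth in the intermediate class is a rational number in $[2,k-m+1]$, but we have not determined which non-integer values, if any, occur. Our polynomial factors in $n$ and $k$ are not optimised. It would also be interesting to find the corresponding hierarchy for other random utility models.

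\appendix
\section*{Supplementary Material}

\section{Related Works}\label{app:rel}

The feedback model is that of \citet{SG19}, who study logarithmic, instance-dependent regret under size constraints. They also point out that the problem is a form of partial monitoring. The MNL-bandit \citep{agrawal19} allows constraints, but it has a revenue objective and a no-purchase option that belongs to every set. This common reference item removes the difficulty studied here. \citet{saha24} allow the no-purchase option to be weak, and estimate weight ratios through an intermediate item. Our bounds $u^*$ extend their idea to paths. \citet{cbp26} study adversarial weights on unconstrained subsets, where the total reward is observed along with the winner. \citet{liu26} study ranking feedback under changing utilities.

Finite partial monitoring has the four rates $0$, $\sqrt T$, $T^{2/3}$ and $T$ \citep{bartok14}. The same holds for linear partial monitoring with finitely many actions \citep{kirschner23}, a framework that includes combinatorial problems with linear feedback \citep{lin14}. These results do not apply here, because MNL feedback is nonlinear in $\theta$. Intermediate exponents are known in more general games. \citet{lattimore22} constructs, for each exponent in $[1/2,1]$, a game with infinitely many outcomes that has this exponent. He and \citet{foster21} also give general variational measures of complexity. Our contribution is to determine the rates of a standard model on all of its action families.

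We use several existing tools. Rank-breaking is studied by \citet{azari14}, and its adaptive use by \citet{SGpac}. The connectivity of the comparison graph is known to govern offline estimation \citep{hajek14}. Line 4 of Alg.~\ref{alg} is a deterministic variant of information-directed sampling \citep{russo14,kirschner23}, and the lower bound uses the usual two-point method \citep{LS20}.

\section{Properties of the MNL Model}\label{app:mnl}

Let $s_Q(i)=\theta_i/\max\{\theta_i,\theta_Q^{(m)}\}$. If $\theta_i\le\theta_j$, then $\kappa_Q(i,j)=s_Q(j)\,\theta_i/\theta_j$.

\begin{lem}\label{lem:visible}
When $Q$ is played, an item $i\in Q$ is listed with probability at least $s_Q(i)/k$.
\end{lem}
\begin{proof}
Extend the list to a full ranking. Delete the $m-1$ heaviest items of $Q-i$, or all of them if there are fewer. The other items left weigh at most $\theta_Q^{(m)}$. So $i$ precedes them all with probability at least $s_Q(i)/k$, and in that case it is listed.
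\end{proof}

\begin{lem}\label{lem:conf}
There is an event $\cE$ of probability at least $1-1/T$ on which, in every round, $u_{ij}\ge\theta_i/\theta_j$ for all $i,j$. Moreover, on $\cE$ the following hold whenever $i\neq j$, $r=\theta_i/\theta_j\le1$ and $\gamma\in(0,1]$.
\begin{itemize}
\item[(a)] If $\xi_{ij}\le(\gamma/36)^2$, then $u_{ij}\le r+\gamma$ and $1/u_{ji}\ge r-\gamma$.
\item[(b)] If $\xi_{ij}\le r(\gamma/36)^2$, then $u_{ij}\le e^\gamma r$ and $u_{ji}\le e^\gamma/r$.
\item[(c)] $\min\{1,u_{ij}\}\le2r+288\,\xi_{ij}$.
\end{itemize}
\end{lem}
\begin{proof}
Condition on everything before the first of $i,j$ is drawn in a round, and on one of them being drawn next. That item is $i$ with probability $p_{ij}=\theta_i/(\theta_i+\theta_j)$. So the successive comparisons of $i$ and $j$ are independent Bernoulli trials. Let $\cE$ be the event that
\[
|\sqrt{w_{ij}}-\sqrt{n_{ij}p_{ij}}|\le\sqrt L
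\]
for all ordered pairs in all rounds. The Bernoulli divergence satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Chernoff's bound and a union bound over pairs and counts give $\Pr(\cE^c)\le2n^2Te^{-L}=1/T$. On $\cE$ we have $u_{ij}\ge p_{ij}/p_{ji}=\theta_i/\theta_j$.

Suppose $r\le1$ and $\xi=\xi_{ij}\le1/64$. Since $p_{ji}\ge1/2$, the number $x=\sqrt{L/(n_{ij}p_{ji})}$ satisfies $x\le\frac32\sqrt\xi<\frac14$. Hence
\[
u_{ij}^{1/2}\le\frac{\sqrt r+2x}{1-2x}\le\sqrt r+12\sqrt\xi,\qquad
u_{ji}^{-1/2}\ge\frac{\sqrt r-2x}{1+2x}\ge\sqrt r-12\sqrt\xi .
\]
Squaring gives (a). It also gives (b), because $(1+\gamma/3)^2\le(1-\gamma/3)^{-2}\le e^\gamma$. Finally it gives (c), which is trivial when $\xi>1/64$.
\end{proof}

We record three facts about an $(\eps,\lambda)$-bottleneck with $\eps\le1/8$. Let $\ell_Q$ be the smaller of the largest weight in $Q\cap U$ and the largest weight in $Q\sm U$, with $\ell_Q=0$ if either set is empty.
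\begin{itemize}
\item[(F1)] $\theta_a,\theta_b\ge1/(2k)$. This holds because $\theta(S),\theta(S')\ge7/8$.
\item[(F2)] $\ell_Q\le K_Q(U)$. To see this, evaluate $\kappa_Q$ at the heaviest items of the two sides.
\item[(F3)] Every item of $S\sm U$ or $S'\cap U$, and so every item of $S\cap S'$, weighs at most $2\lambda\eps$. Indeed, for $j\in S\sm U$ we have $\theta_j\le\kappa_S(a,j)\le2\lambda\eps$, and likewise for $S'$.
\end{itemize}

\section{Supplementary for Sec.~\ref{sec:regret}}

\subsection{Proof of Thm.~\ref{thm:lb}}\label{app:lb}

Suppose that, for two instances, the two gaps of every member sum to at least $g$. Let $P^+,P^-$ be the laws of the first $T'$ rounds, and let $R^+,R^-$ be the regrets in those rounds. Then
\begin{equation}\label{eq:two}
R^++R^-\ge gT'\int\min\{dP^+,dP^-\}\ge\tfrac12gT'e^{-\mathrm{KL}(P^+,P^-)},
\end{equation}
by the Bretagnolle--Huber inequality \citep[Ch.~14]{LS20}.

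\textbf{Bottlenecks.} Fix a bottleneck admitted in $H_T(\theta)$, and put $\delta=4\eps\le\frac12$. Obtain $\theta^+$ by multiplying the weights outside $U$ by $1-\delta$. Obtain $\theta^-$ by doing so inside $U$. By (F3), both $\theta^+(S)$ and $\theta^-(S')$ are at least $V-\eps-2k\lambda\eps\delta$. Since $\theta^++\theta^-=(2-\delta)\theta$, the two gaps of any member sum to at least
\[
\delta V-2\eps-4k\lambda\eps\delta\ge\eps .
\]

Consider one draw in a play of $Q$, and let $W\subseteq Q$ be the items still available. The two instances differ only in the probability $p$ of drawing from $U$. They agree if $W$ lies on one side of the cut. Otherwise let $i,j$ be the heaviest items of $W$ on the two sides. At most $m-1$ items have been removed, so $\max\{\theta_i,\theta_j\}\ge\theta_Q^{(m)}$.

The two log-odds of $p$ differ by $2\ln\frac1{1-\delta}\le4\delta$. Between them the odds are within a factor $2$ of their value under $\theta$, so $p(1-p)\le2k\kappa_Q(i,j)$. By Taylor's theorem, the divergence of this draw is at most $\frac12(4\delta)^2\cdot2kK_Q(U)$. By the chain rule and (B2), one play of $Q$ has divergence at most
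\[
256k^2\eps^2\lambda(\Delta_Q+\eps)\le256k^2\eps^2\lambda\big(\Delta_Q(\theta^+)+5k\eps\big).
\]
Let $h=\min\{\eps T,1/(\lambda\eps^2)\}$ and $T'=\lfloor h/(1536k^3\eps)\rfloor\le T$. If $R^+\le\eps T'$, then $\mathrm{KL}(P^+,P^-)\le1536k^3\lambda\eps^3T'\le1$, and \eqref{eq:two} applies with $g=\eps$. In either case
\[
\max\{R^+,R^-\}\ge\eps T'/12\ge h/(18432k^3)-1 .
\]
Taking $h$ close to $H_T(\theta)$ proves the first claim.

\textbf{The other two bounds.} Let $W$ be a minimal dependent set, and let $i,j\in W$ be distinct. Give weight $1$ to the items of $W$ and a weight $\zeta\to0$ to all others. Form two instances by lowering $\theta_i$, or $\theta_j$, to $1-\delta$. Every member misses an item of $W$, so its two gaps sum to at least $\delta-2k\zeta$.

An MNL ranking is the order of independent exponential variables with rates $\theta$. Hence one round has divergence at most $\delta^2/(1-\delta)$. With $\delta=1/(2\sqrt T)$, \eqref{eq:two} gives $R_T^*\ge\sqrt T/14$.

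If $\cA$ is not pair-covering, take $W=\{i,j\}$ and $\delta=\frac12$. No member contains both items, so the two feedback laws of every member have the same limit as $\zeta\to0$. The first inequality in \eqref{eq:two} gives $R_T^*\ge T/4$. \hfill$\square$

\subsection{Proof of Thm.~\ref{thm:ub}}\label{app:ub}

On $\cE$ every cycle has $u$-product at least $1$, and $u^*_{ij}\ge\theta_i/\theta_j$. The bracket in the definition of $D(Q)$ is therefore at least $\Delta_Q/\theta_a$. Hence $D(Q)\ge\Delta_Q$. Let $g(Q)=\max s_Q(i)\xi_{ij}$, where the maximum is over distinct $i,j\in Q$.

\begin{lem}\label{lem:info}
On $\cE$ we have $g\le G\le290g$. Also $\E\sum_tg(S_t)\le kn^2L^2$.
\end{lem}
\begin{proof}
On $\cE$ we have $s_Q(i)\le\bar s_Q(i)\le1$. Suppose $s_Q(i)<1$. Then $i$ is lighter than each of the $m$ heaviest items $l$ of $Q$. Each of these has $s_Q(l)=1$, so $\xi_{il}\le g(Q)$. Lem.~\ref{lem:conf}(c) gives
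\[
\bar s_Q(i)\le\max_l\min\{1,u_{il}\}\le2s_Q(i)+288g(Q).
\]
Multiplying by $\xi_{ij}\le1$ proves the first claim.

By Lem.~\ref{lem:visible}, $g(S_t)$ is at most $k$ times the conditional expectation of the sum of $\xi_{ij}$ over the pairs compared in round $t$. Over all rounds, each pair contributes at most $\sum_{v=0}^{T-1}L/(L+v)\le L^2$.
\end{proof}

Let $B=4\cdot10^7k^4n^2(H_T(\theta)+\sqrt T)$. If $\cA$ is only connected, add $1/\min_i\theta_i$ in the last factor.

\begin{lem}\label{lem:key}
On $\cE$, in every round some $Q\in\cA$ has $D(Q)\le B(G(Q)+1/T)$.
\end{lem}
\begin{proof}
Suppose not. Then for every $Q\in\cA$ and all distinct $i,j\in Q$ with $r=\theta_i/\theta_j\le1$,
\begin{equation}\label{eq:large}
s_Q(j)\,\xi_{ij}<\frac{D(Q)}B,\qquad\text{equivalently}\qquad \frac{\xi_{ij}}r<\frac{D(Q)}{B\,\kappa_Q(i,j)} .
\end{equation}
Fix an optimal member $S^*$ and a heaviest item $a$ of it, so that $\theta_a\ge1/k$. Define the errors
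\[
e_i=\max\{\theta_au^*_{ia}-\theta_i,\ \theta_i-\theta_a/u^*_{ai}\}\ge0 .
\]
Call a pair \emph{$\gamma$-sharp} if $\xi_{ij}/r\le(\gamma/(36n))^2$. We use the following observation for $\gamma\le1$.

\emph{$(*)$ Let $b$ be joined to $a$ by a path of $\gamma$-sharp pairs. Suppose that $i=b$, or that $\theta_i\le\theta_b$ and $\xi_{ib}\le(\gamma/36)^2$. Then $e_i\le5\gamma$.}

Indeed, Lem.~\ref{lem:conf}(b) gives $u^*_{ba}\le e^\gamma\theta_b/\theta_a$ and $u^*_{ab}\le e^\gamma\theta_a/\theta_b$. Part (a) then gives $\theta_au^*_{ia}\le e^\gamma(\theta_i+\gamma)$ and $\theta_a/u^*_{ai}\ge e^{-\gamma}(\theta_i-\gamma)$.

\textbf{Step 1: all errors are small.} Take $\gamma=1/(160k)$, and use $D\le k$ in \eqref{eq:large}. If $\cA$ is pair-covering, let $b$ be an item of weight $1$. Then $\xi_{ib}<k/B$ for all $i\ne b$. If $a\neq b$, the pair $\{a,b\}$ is $\gamma$-sharp, because its ratio is at least $1/k$. If $\cA$ is only connected, every independent pair is $\gamma$-sharp, because $\kappa_Q\ge\min_i\theta_i$. In both cases $(*)$ gives $e_i\le1/(32k)$ for all $i$.

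\textbf{Step 2: errors control $D$.} Let $\Delta_i$ be the least gap of a member containing $i$. Put $\eta=\max_i(ke_i-\Delta_i)$, which is nonnegative because $\Delta_a=0$. Every member $Q$ satisfies $\sum_{i\in Q}e_i\le\Delta_Q+\eta$. Using the pivot $a$,
\begin{equation}\label{eq:D}
D(Q)\le\frac{(V+\eta)-(\theta(Q)-\Delta_Q-\eta)}{\theta_a}\le2k(\Delta_Q+\eta).
\end{equation}
Since $D(S^*)>B/T$, it follows that $\eta>B/(2kT)$.

\textbf{Step 3: the worst item lies behind a bottleneck.} Let $i$ attain $\eta$, and put $\eps=ke_i=\Delta_i+\eta$. By Steps 1 and 2,
\[
\eta\le\eps\le\tfrac1{32},\qquad B\eps>\frac{B^2}{2kT}\ge8\cdot10^{14}k^7n^4 .
\]
Let $S'\ni i$ be a member with gap $\Delta_i$, and let $b$ be a heaviest item of $S'$. Set
\[
\gamma=\frac\eps{6k},\qquad\lambda=\frac{2k(216kn)^2}{B\eps^2},\qquad\text{so that}\qquad\lambda\eps\le\frac1{16k}.
\]
If $i\ne b$, then \eqref{eq:large} and \eqref{eq:D} give $\xi_{ib}<2k\eps/B\le(\gamma/36)^2$.

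Let $U$ consist of the items joined to $a$ by paths of $\gamma$-sharp pairs. If $b\in U$, then $(*)$ gives $e_i\le5\gamma<\eps/k$, a contradiction. So $b\notin U$, and (B1) holds with $S^*$ and $S'$. By \eqref{eq:large} and \eqref{eq:D}, a pair in $Q$ with $\kappa_Q>\lambda(\Delta_Q+\eps)$ has $\xi/r<2k/(B\lambda)=(\gamma/(36n))^2$. Such a pair is $\gamma$-sharp and cannot cross the cut, so (B2) holds. Therefore
\[
H_T(\theta)\ge\min\Big\{\frac B{2k},\ \frac B{2k(216kn)^2}\Big\}>H_T(\theta),
\]
a contradiction.
\end{proof}

On $\cE$ we now have $\Delta_{S_t}\le D(S_t)\le B(290g(S_t)+1/T)$. The complement of $\cE$ contributes at most $k$ to the regret. By Lem.~\ref{lem:info}, $R_T(\theta)\le B(290kn^2L^2+1)+k$. \hfill$\square$

\section{Supplementary for Sec.~\ref{sec:class}}\label{app:class}

The family is pair-covering in Secs.~\ref{app:rate}--\ref{app:ladder}. Note that $\rho_m$ is nonincreasing in $m$, because $K_Q(U)$ is nondecreasing in $m$. Thm.~\ref{thm:class} follows from this and Lems.~\ref{lem:rate}, \ref{lem:pinched}, \ref{lem:integer} and~\ref{lem:depth}.

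\subsection{The rate formula}\label{app:rate}

\begin{lem}\label{lem:rate}
$R_T^*=\tilde\Theta(T^\alpha)$.
\end{lem}
\begin{proof}
By Thms.~\ref{thm:lb} and~\ref{thm:ub}, it suffices to show that $\sup_\theta H_T(\theta)+\sqrt T=\Theta(T^\alpha)$. Write $\rho=\rho_m$.

Take a bottleneck with $\eps\le1/8$ and a member containing $a$ and $b$. By (F1), (F2) and (B2), we have $\lambda\ge1/(4k^2)$. This gives the upper bound $O(T^{2/3})$. If $\rho<\infty$, then $\eps\ge c\lambda^{-\rho}$ throughout this range of $\lambda$, for some $c>0$. Hence
\[
\min\{\eps T,1/(\lambda\eps^2)\}=O\big(\min\{\eps T,\eps^{1/\rho-2}\}\big)=O(T^\alpha).
\]
The lower bound is trivial for $\rho=1$. For $1<\rho<\infty$, take $\lambda=T^{1/(3\rho-1)}$ and $\eps=2\eps_m(\lambda)$. For $\rho=\infty$, take a large fixed $\lambda$ and $\eps=T^{-1/3}$. In both cases $\eps\to0$ and $\lambda\eps\to0$, so the bottleneck is admitted in $H_T$ for large $T$.
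\end{proof}

\subsection{Ties and integrality}

It is convenient to allow zero weights in constructions.

\begin{lem}\label{lem:zero}
Let $\theta\ge0$ be normalised, and let $0<\eps<1$. Suppose that (B1) holds, and that (B2) holds when only pairs of positive items are counted. Then a $(2\eps,\lambda)$-bottleneck exists.
\end{lem}
\begin{proof}
Move all zero items into $U$ and give them weight $\zeta>0$. Gaps change by $O(\zeta)$, and crossing pairs that involve these items have $\kappa_Q=O(\zeta)$. For small $\zeta$, the other values of $\kappa_Q$ do not change. Take $\zeta$ small enough.
\end{proof}

\begin{lem}\label{lem:tie}
For any family, suppose that an $(\eps,\lambda)$-bottleneck has $\eps\le1/(12k)$ and $\lambda\eps\le1/(16k^2)$. Then there is a tie of two $6k\eps$-optimal sets whose common items weigh at most $7k\lambda\eps$.
\end{lem}
\begin{proof}
Let $\Omega$ be the open box $(1-5\eps)\theta<\theta'<(1+\eps)\theta$. A member $Q$ that is optimal somewhere in $\Omega$ has $\Delta_Q\le6k\eps\le\frac12$. So it has an item of weight at least $1/(2k)$, while $\ell_Q\le7k\lambda\eps<1/(2k)$ by (F2). Thus its items heavier than $7k\lambda\eps$ exist and lie on one side of the cut. Call $Q$ \emph{inner} if that side is $U$, and \emph{outer} otherwise.

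Take $\theta^\pm\in\Omega$ and $\delta=4\eps$ as in Sec.~\ref{app:lb}. An outer $Q$ satisfies
\[
\theta^+(Q)\le(1-\delta)V+\tfrac7{16}\delta<V-\tfrac5{16}\delta\le\theta^+(S).
\]
So all optimal members near $\theta^+$ are inner. Likewise, all optimal members near $\theta^-$ are outer.

Join the two neighbourhoods by a generic segment in $\Omega$. Three distinct $0/1$ vectors are never collinear, so three members have equal value only on a subspace of codimension two. The segment avoids these subspaces. At some point of it an inner and an outer member are both optimal, and they form the required tie.
\end{proof}

\begin{lem}\label{lem:pinched}
If there is no pinched tie, then $\rho_m=1$. If there is a pinched tie, then $\rho_m\ge2$. If there is a split tie, then $\rho_m=\infty$.
\end{lem}
\begin{proof}
If $\rho_m>1$, there is a sequence of bottlenecks with $\eps\to0$ and $\lambda\eps\to0$. Apply Lem.~\ref{lem:tie}, and pass to a subsequence on which the tie is fixed and $\theta$ converges. The limit is a nonzero $\varphi$ that shows the tie to be pinched.

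Given a pinched tie, let $\theta$ be the normalisation of $\varphi+\psi/\lambda$, and let $U=\{i\in S:\varphi_i>0\}$. Both $S$ and $S'$ are optimal, and (B1) holds for large $\lambda$. We have $K_{S'}(U)=0$ and $K_S(U)=O(1/\lambda)$. Every other member has gap $\Omega(1/\lambda)$. This is a $(\lambda^{-2},O(\lambda))$-bottleneck, so $\rho_m\ge2$.

Given a split tie, let $\theta$ be the normalisation of $\psi$, and let $U=I$. Optimal members contain no crossing pair of positive items. All other members have gap at least some $c>0$. So Lem.~\ref{lem:zero} applies with $\lambda=1/c$ and every $\eps\in(0,1)$.
\end{proof}

\begin{lem}\label{lem:integer}
$\rho_1=\rho_2$, and this number is an integer or $\infty$.
\end{lem}
\begin{proof}
Let $\lambda\ge16$. Let $\eps^\circ(\lambda)$ be the least $\eps\in[0,1]$ for which some normalised $\theta\ge0$ and some $U$ satisfy (B1) and
\begin{equation}\label{eq:linear}
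\ell_Q\le\lambda(\Delta_Q+\eps)\qquad\text{for all }Q\in\cA .
\end{equation}
By (F2), $\eps^\circ(\lambda)\le\eps_1(\lambda)\le1/16$.

We claim that $\eps_2(4k^2\lambda)\le2\eps^\circ(\lambda)$. Take a solution with $\eps^\circ(\lambda)<\eps\le1/8$. One of $a,b$ forms an independent pair with an item of weight $1$, so $V\ge1+1/(2k)$. Let $m=2$ and count only pairs of positive items. If $\theta_Q^{(2)}\le1/(4k^2)$, then $\Delta_Q\ge1/(4k)$, and so $K_Q(U)\le1\le4k\Delta_Q$. Otherwise $K_Q(U)\le\ell_Q/\theta_Q^{(2)}\le4k^2\ell_Q$. The claim now follows from Lem.~\ref{lem:zero}.

Next fix $U,S,S',a,b$, an optimal member and an item of weight $1$. For each $Q$, also fix the side of the cut that attains $\ell_Q$. There are finitely many such choices. For each of them, (B1) and \eqref{eq:linear} define a polytope in $(\theta,\eps)$ by inequalities whose coefficients are affine in $\lambda$. The least $\eps$ is attained at a vertex. By Cramer's rule, $\eps^\circ(\lambda)$ is therefore the value of one of finitely many rational functions of $\lambda$. One of these, $f$, equals $\eps^\circ$ on an unbounded set.

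If $f=0$, the claim gives $\rho_2=\infty$. Otherwise $f=\Theta(\lambda^{-r})$ for an integer $r$, and our two comparisons give $\rho_1\le r\le\rho_2$. Since $\rho_2\le\rho_1$, the lemma follows.
\end{proof}

\subsection{The peeling argument}\label{app:peel}

Assume in this subsection that there is no split tie.

\begin{lem}[Exchange]\label{lem:exchange}
There is a constant $C_{\cA}$ with the following property. For any disjoint nonempty independent sets $I,J$, there is an independent $Z\subseteq I\cup J$, other than $I$ and $J$, such that $\Delta_Z\le C_{\cA}(\Delta_I+\Delta_J)$ for all weights.
\end{lem}
\begin{proof}
Let $P$ be the convex hull of the indicator vectors of the independent subsets of $I\cup J$. Suppose that $I$ and $J$ were the only maximisers of a linear function on $P$. Deleting an item from either set would lower the value, so all coefficients would be positive. This would be a split tie.

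Hence $I$ and $J$ do not span an edge of $P$. Their midpoint is then a convex combination of vertices that gives some weight $\mu>0$ to a third vertex $Z$. Gaps are nonnegative and affine in the indicator vector, so $\mu\Delta_Z\le(\Delta_I+\Delta_J)/2$. There are finitely many pairs $I,J$.
\end{proof}

Consider a sequence of $(\eps,\lambda)$-bottlenecks with $\lambda\to\infty$ and $\eps\to0$. Pass to a subsequence on which $U,S,S',a,b$ and the order of the weights are fixed. Write $x\lesssim y$ if $x/y$ is bounded, $x\gg y$ if $x/y\to\infty$, and $x\asymp y$ if $x\lesssim y\lesssim x$. We make only finitely many comparisons, so by passing to further subsequences we may assume that $x\lesssim y$ or $x\gg y$ in each of them.

For a sequence $\delta\ge\eps$ with $\delta\to0$, let $I_\delta\subseteq S$ and $J_\delta\subseteq S'$ consist of the items of weight $\gg\delta$. These sets are $O(\delta)$-optimal, and they are nonempty by (F1). Put $N(\delta)=\max\{|I_\delta|,|J_\delta|\}$.

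Suppose that $I=I_\delta$ and $J=J_\delta$ are disjoint. Take $Z$ from Lem.~\ref{lem:exchange}, and a member $Q\supseteq Z$. The values of $I$, $J$ and $Z$ differ by $O(\delta)$, while all their items weigh $\gg\delta$. So $Z$ neither contains nor is contained in $I$ or $J$. Consequently $Z\cap I$, $Z\cap J$, $I\sm Z$ and $J\sm Z$ are all nonempty, and
\begin{equation}\label{eq:ex}
\theta(I\sm Z)\asymp\theta(Z\cap J),\quad\ \theta(J\sm Z)\asymp\theta(Z\cap I),\quad\ \theta(Q\sm Z)\lesssim\delta,\quad\ K_Q(U)\lesssim\lambda\delta .
\end{equation}

\begin{lem}\label{lem:peel}
(a) If $\lambda\delta\to0$, then $N(\lambda\delta)\le N(\delta)-1$.\quad (b) If $\lambda^2\delta\to0$, then $N(\delta)\ge m+2$.
\end{lem}
\begin{proof}
(a) We show that both $I=I_\delta$ and $J=J_\delta$ contain an item of weight $\lesssim\lambda\delta$. If they intersect, this follows from (F3). Otherwise take $Z$ and $Q$ as above. Suppose that $\theta(Z\cap I)$ and $\theta(Z\cap J)$ are both $\gg\lambda\delta$. By (F3), the heaviest items of these two sets lie on opposite sides of the cut. Then $\ell_Q\gg\lambda\delta$, which contradicts (F2) and \eqref{eq:ex}. So by symmetry we may assume $\theta(Z\cap J)\lesssim\lambda\delta$. Then also $\theta(I\sm Z)\lesssim\lambda\delta$, as required.

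(b) Suppose that $N(\delta)\le m+1$. List the weights of $S$ as $s_1\ge s_2\ge\cdots$, starting with $a$ and padding with zeros. Let $p$ be the least index such that
\begin{equation}\label{eq:drop}
s_{p+1}\lesssim\delta+\lambda\delta\,s_p .
\end{equation}
Then $p\le m+1$. Define $s'_j$ and $p'$ in the same way for $S'$, starting with $b$. Put
\[
\beta=\max\{s_p,s'_{p'}\},\qquad\tau=\delta(1+\lambda\beta),\qquad I=I_\tau,\qquad J=J_\tau .
\]
The sets $I$ and $J$ are initial segments of the two lists, of lengths at most $p$ and $p'$.

We have $I\subseteq U$. Otherwise let $j+1\le p$ be the first position outside $U$. Since $j\le m$, the value of $\kappa_S$ at positions $j,j+1$ is $s_{j+1}/s_j$. By (B2) it is at most $2\lambda\eps$, which contradicts the minimality of $p$. Likewise $J\cap U=\emptyset$. So $I$ and $J$ are disjoint, and we obtain $Z$ and $Q$ satisfying \eqref{eq:ex} with $\tau$ in place of $\delta$.

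\textbf{Case 1 ($\lambda\beta\gg1$).} By symmetry let $\beta=s'_{p'}$, so that every item of $J$ weighs at least $\beta$. Then $\theta(Z\cap J)\ge\beta$ and $\theta(Z\cap I)\asymp\theta(J\sm Z)\ge\beta$. Hence
\[
\beta\lesssim\ell_Q\le K_Q(U)\lesssim\lambda\tau\asymp\lambda^2\delta\,\beta .
\]
This is impossible, since $\lambda^2\delta\to0$.

\textbf{Case 2 ($\lambda\beta\lesssim1$).} Now $\tau\asymp\delta$. List $Z$ by decreasing weight, and assume by symmetry that its first item is in $I$. Let $y$ be its first item in $J$, and let $x$ be the item just before $y$. We have $|Z\cap I|\le|I|-1\le m$, and the items of $Q\sm Z$ are lighter than those of $Z$. So $x$ is among the $m$ heaviest items of $Q$. Therefore
\[
\theta_y/\theta_x=\kappa_Q(x,y)\lesssim\lambda\delta .
\]
The items of $I$ that precede $y$ in $Z$ weigh at least $\theta_x$. Every other item of $I$ weighs $\lesssim\theta_y$, because it either follows $y$ in $Z$ or lies in $I\sm Z$, and $\theta(I\sm Z)\asymp\theta(Z\cap J)\le k\theta_y$. Both kinds of item occur. So some $j<|I|\le p$ has $s_j=\theta_x$ and $s_{j+1}\lesssim\lambda\delta s_j$. This contradicts the minimality of $p$ in \eqref{eq:drop}.
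\end{proof}

\begin{lem}\label{lem:depth}
If there is no split tie, then $\rho_m\le k-m+1$.
\end{lem}
\begin{proof}
Otherwise there is a sequence of bottlenecks with $\lambda\to\infty$ and $\lambda^{k-m+1}\eps\to0$. Start from $N(\eps)\le k$ and apply Lem.~\ref{lem:peel}(a) $k-m-1$ times. This gives $N(\lambda^{k-m-1}\eps)\le m+1$, contradicting Lem.~\ref{lem:peel}(b).
\end{proof}

\subsection{Proof of Thm.~\ref{thm:ladder}}\label{app:ladder}

Say that $x_j$ and $y_j$ have \emph{level} $j$, and that $z$ has level $k$. Call a set \emph{regular} if it has a unique item of highest level, its \emph{top}, and its other items are all $x$'s or all $y$'s. The nonempty independent sets of $\cL_k$ are the regular sets and the pairs $\{x_j,y_j\}$. In particular, $\cL_k$ is pair-covering.

\textbf{Upper bound.} We use the following test. If $I,J$ is a split tie, then $I\cup J$ has no other partition into two independent, possibly empty, parts. Indeed, the values of the two parts would sum to $2V$, so both would be optimal. As $\psi$ is positive on $I\cup J$, each part would be the intersection of an optimal member with $I\cup J$.

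We find another partition for any disjoint nonempty independent $I,J$ in $\cL_k$. This is immediate if both have size at most two. Otherwise, up to symmetry, one of these cases applies.
\begin{itemize}
\item Both sets are regular and their tops have the same level. Swap the tops.
\item Both sets are regular and the top $f$ of $J$ has the higher level. If $I$ consists only of $x$'s or only of $y$'s, move $f$ to $I$. Otherwise move to $J$ an item of $I$ that has the same letter as the items of $J-f$.
\item $I=\{x_j,y_j\}$, and $J$ is regular with top $f$ and all other items $x$'s. If the level of $f$ exceeds $j$, move $x_j$ to $J$. Otherwise it is below $j$, and we swap $f$ with $x_j$.
\end{itemize}
So there is no split tie, and Lem.~\ref{lem:depth} gives $\rho_m\le k-m+1$.

\textbf{Lower bound.} Let $2\le m\le k-1$ and let $\lambda$ be large. Give the items of level $j$ the weight $v_j=\lambda^{-(j-m)_+}$. Put $U=X_{k-1}+z$ and $\eps=\lambda^{-(k-m+1)}$. The members $X_{k-1}+z$ and $Y_{k-1}+z$ are optimal, with $V=\sum_{j\le k}v_j\ge m+1/\lambda$. So (B1) holds.

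We verify (B2) for every independent set $Q$. It is trivial if $\Delta_Q\ge1/\lambda$. Otherwise $\theta(Q)>m$, so $Q$ has at least three items and $\theta_Q^{(m)}=1$. There are two possibilities.
\begin{itemize}
\item $Q$ is contained in one of the two optimal members. Every crossing pair then involves $z$, so $K_Q(U)\le v_k=\lambda\eps$.
\item $Q$ is contained in $X_{j-1}+y_j$ or in $Y_{j-1}+x_j$. Every crossing pair then involves the item of level $j$, so $K_Q(U)\le v_j\le\lambda v_{j+1}\le\lambda\Delta_Q$.
\end{itemize}
Thus $\rho_m\ge k-m+1$.

\textbf{Members of equal size.} Add $3k$ dummy items. Let the members be all sets of size $3k$ that consist of an independent set of $\cL_k$ and dummies. This family is pair-covering. The lower bound carries over by Lem.~\ref{lem:zero}, with zero weight on the dummies.

There is still no split tie. If $I\cup J$ has no dummy, argue as before. Otherwise let $I$ contain a dummy. If $|J|<3k$, move it to $J$. If $|J|=3k$, then $J$ has at least $2k$ dummies and $|I|\le2k$, so we can move a dummy from $J$ to $I$.

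Finally let $2\le m\le k-2$, and suppose that a sequence of bottlenecks has $\lambda\to\infty$ and $\lambda^{k-m+1}\eps\to0$. The sets $S$ and $S'$ share a dummy, and shared dummies weigh at most $2\lambda\eps$ by (F3). Any other dummy can replace a shared one in $S$ or in $S'$. Hence all dummies weigh $\lesssim\lambda\eps$.

So $I_{\lambda\eps}$ and $J_{\lambda\eps}$ are disjoint independent sets of $\cL_k$. If one of them has $k$ items, it is $X_{k-1}+z$ or $Y_{k-1}+z$. Then $z$ can be added to the other, giving a value above $V$, which is impossible. Hence $N(\lambda\eps)\le k-1$. Applying Lem.~\ref{lem:peel}(a) $k-m-2$ times gives $N(\lambda^{k-m-1}\eps)\le m+1$, which contradicts Lem.~\ref{lem:peel}(b). \hfill$\square$

\subsection{Examples and proof of Cor.~\ref{cor:floor}}\label{app:ex}

\textbf{Simple matroids.} Every pair is independent by definition. The optimal bases for a weight vector are themselves the bases of a matroid, so the two bases of a tie differ by exchanging two items $e,f$. If the tie were pinched, we would have $\varphi_e=\varphi_f=V>0$. The independent pair $\{e,f\}$ would then have value $2V$, which is impossible.

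\textbf{The knapsack.} Every pair fits. With weights equal to the sizes, the only optimal sets are the two large items and the five small ones. This is a split tie.

\textbf{The Fano plane.} Any two points lie on a line, and any two lines meet in one point. For two lines $S,S'$, take $\psi=\mathbf 1+\mathbf 1_S+\mathbf 1_{S'}$, and let $\varphi$ be the indicator of their symmetric difference. These show that $S,S'$ is a pinched tie.

There is no split tie, by the test in Sec.~\ref{app:ladder}. Two sets of size at most two can be repartitioned. If $I$ is a line, then a line containing $J$ meets $I$ in a point, and this point can be moved to $J$. Since $k=3$, Thm.~\ref{thm:class} gives $\rho_1=\rho_2=2$.

\begin{proof}[Proof of Cor.~\ref{cor:floor}]
Normalising keeps all weights at least $\omega$. By connectivity some member crosses any given nontrivial cut, so every bottleneck with $\eps\le1$ has $\lambda\ge\omega/(k+1)$. Hence $H_T(\theta)=O(T^{2/3})$. Bottlenecks with $\eps>1/(12k)$ or $\lambda\eps>\omega/(16k^2)$ contribute only $O(\sqrt T)$. By Lem.~\ref{lem:tie}, any other bottleneck yields a tie whose common items weigh less than $\omega$. The two sets of this tie are disjoint. Both upper bounds now follow from Thm.~\ref{thm:ub}.

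Conversely, let $S,S'$ be a tie of disjoint sets, with $\psi$ normalised. Then $(\psi,S)$ is an $(\eps,\lambda)$-bottleneck for a fixed $\lambda$ and all $\eps>0$. So $H_T(\psi)=\Omega(T^{2/3})$. If $\omega\le\min_i\psi_i/2$, the instance supplied by Thm.~\ref{thm:lb} lies in $[\omega,1]^n$.
\end{proof}

\end{document}
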